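# Robust Stabilizability of Second Moment Polytopic Systems Is Undecidable under Arbitrarily Small Time-Varying Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-square stabilizability of a linear system with i.i.d. random matrices is decided by a linear matrix inequality. Second moment polytopic (SMP) systems let the second moment of these matrices move in a polytope. This paper proves that no algorithm decides whether a time-varying SMP system is robustly stabilized by some causal, possibly nonlinear, state feedback. The result holds in one fixed large state dimension, with one input and two vertices, for Gaussian matrices whose covariances are arbitrarily close to a multiple of the identity. Along a line segment of such systems, the stabilizable ones can form any effectively open set. For the same systems, a linear program decides whether a stabilizing linear gain exists. With a second uncertain parameter, the robustness margin of a single rational system can be a noncomputable number. The proof identifies stabilization with a betting game and makes that game simulate a counter machine.

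## 1 Introduction

Linear systems with i.i.d. random matrices have a complete stabilization theory. The noise must lie below an uncertainty threshold [2], which is located by a Riccati equation or a linear matrix inequality (LMI) [3], [4]. Only the second moment of the matrices matters, and a constant gain works whenever any controller does.

In practice that moment is uncertain. Random polytopes [5] and moment ambiguity sets [6] describe this situation. Ito and Fujimoto [1] unified several such models as SMP systems. They reduced robust mean-square (MS) stability to stability of a deterministic expanded system and derived sufficient matrix inequalities for constant gains. This leaves a basic question: what replaces the uncertainty threshold, that is, exactly which SMP systems can be stabilized? An answer must allow nonlinear controllers, which can outperform linear ones under uncertainty [7], [8].

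Several negative results are known for deterministic systems. Stability under arbitrary switching has no semialgebraic criterion [9]. Boundedness under switching is undecidable in discrete time [10] and in continuous time [11]. Some linear design problems are NP-hard [12], and stability of linear predictive control is undecidable [13]. In these results, the difficulty lies in analyzing a given system or in a prescribed controller structure.

One could therefore hope for an exact test when the controller is unrestricted, the state is measured, the noise is nondegenerate, and the uncertainty is small. We show that there is none. The paper has four contributions.

1. **Undecidability.** The existence of a robustly stabilizing causal controller is undecidable for time-varying SMP systems with one input, two vertices, and a fixed state dimension. Both vertices can be arbitrarily close to the second moment of a matrix with i.i.d. centered Gaussian entries.
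2. **The shape of the threshold.** On a line segment of such systems, every effectively open set occurs as the set of stabilizable systems. With a second uncertain parameter, the robustness margin can be noncomputable.
3. **An exact criterion on a subclass.** For the systems constructed here, stabilizability is equivalent to winning a betting game. A winning strategy gives an explicit controller that works for all distributions with the prescribed second moments.
4. **A contrast with linear design.** On this subclass, for small uncertainty, a linear program decides whether a stabilizing constant or time-varying gain exists. The undecidability comes from nonlinear feedback.

All our systems are marginally stable without control. The results concern stabilizability and its margin, and they do not rule out approximating the best decay rate. The state dimension is very large, and we make no claim about time-invariant uncertainty.

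Sections 2 and 3 fix the notation and the problems. Section 4 states the results, Section 5 gives an example, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Notation

- $\|\cdot\|$: the Euclidean or spectral norm.
- $\|\cdot\|_\infty$: the maximum norm or its induced norm.
- $[x]_1$: the first component of a vector $x$.
- $|w|$: the length of a word $w$. The empty word is $\emptyset$, and $w\sigma$ is $w$ followed by the letter $\sigma$.
- $\omega_{s:t}:=\omega_s\cdots\omega_t$, which is empty if $t<s$.
- $\mathrm E_t$: conditional expectation given the history up to and including $x_t$ and $u_t$.
- A set $\mathcal O\subseteq[0,1]$ is *effectively open* if it is the intersection of $[0,1]$ with a union of rational open intervals that an algorithm can enumerate.

## 3 Second moment polytopic systems and problem settings

### 3.1 Target systems

We consider

$$x_{t+1}=A_tx_t+B_tu_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R,\tag{1}$$

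with a deterministic initial state. Given an unknown sequence $\theta_t\in[0,1]$, the vectors $v_t:=\mathrm{vec}([A_t,B_t])$ are independent, and

$$\mathrm E[v_tv_t^\top]=(1-\theta_t)M^{(0)}+\theta_tM^{(1)}.\tag{2}$$

This is a time-varying SMP system in the sense of [1], with two vertices. A *noise model* assigns to each value of $\theta_t$ a distribution of $v_t$ satisfying (2). The zero-mean Gaussian model is one example.

**Definition 1 (Controllers).** A *causal controller* sets $u_t$ to a Borel function of $t$, of $x_0,\dots,x_t$, and possibly of an independent random seed. An *informed controller* may also use $\theta_0,\dots,\theta_{t-1}$ and $v_0,\dots,v_{t-1}$.

**Definition 2 (Stability, following [1]).** The closed loop is *robustly MS stable* if $\mathrm E\|x_t\|^2\to0$ for every $x_0$ and every sequence $(\theta_t)$. It is *exponentially robustly MS stable* if there are $C<\infty$ and $\beta\in(0,1)$ such that $\mathrm E\|x_t\|^2\le C\beta^t\|x_0\|^2$ for all $t$, $x_0$ and $(\theta_t)$.

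### 3.2 Problem statements

***Problem A (stabilizability).*** Given rational vertices, decide whether some causal controller makes the closed loop robustly MS stable.

***Problem B (robustness margin).*** Given an SMP system in which one uncertain parameter ranges over $[0,\bar\alpha]$, compute the supremum of the values $\bar\alpha$ for which such a controller exists.

## 4 Main results

### 4.1 Overview

Our systems have vertices of the form

$$M^{(\sigma)}=\tfrac1nI+\varepsilon\Delta^{(\sigma)},\qquad \varepsilon>0,\quad \varepsilon\|\Delta^{(\sigma)}\|\le\tfrac1{2n},\quad\sigma\in\{0,1\}.\tag{3}$$

The matrix $\frac1nI$ is the second moment of a matrix with i.i.d. $\mathcal N(0,1/n)$ entries.

**Theorem 1 (Universality of the stabilizability threshold).** Let $\mathcal O\subseteq[0,1]$ be effectively open. There are $n$, $\varepsilon_0>0$, and symmetric matrices $\Delta^{(0)}(\alpha),\Delta^{(1)}(\alpha)$, affine in $\alpha$ with rational coefficients, such that (3) and the following statements hold for all $\varepsilon\in(0,\varepsilon_0]$ and $\alpha\in[0,1]$.

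1. If $\alpha\in\mathcal O$, one deterministic causal controller with finite memory achieves exponential robust MS stability for every noise model.
2. If $\alpha\notin\mathcal O$, then for every noise model no informed controller achieves robust MS stability.
3. A robustly MS stabilizing linear feedback $u_t=-K_tx_t$ exists if and only if a finite system of strict linear inequalities, with coefficients affine in $\alpha$, is feasible.

Section 4.2 turns stabilization into a game. Section 4.3 builds games that recognize $\mathcal O$, and Section 4.4 treats linear feedback. Section 4.5 combines these results.

### 4.2 Key idea: Betting games inside SMP systems

**Definition 3 (Betting game).** A game consists of a finite alphabet $\Sigma$, an integer $H\ge1$, and a table $\gamma:\Sigma^{H+1}\to\mathbb R^p$. A *strategy* assigns a bet $o(w)\in\mathbb R^p$ to each finite word $w$, with only finitely many nonzero bets. Its *loss* against an infinite word $\omega$ is

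$$J(\omega):=\sum_{t\ge0}\gamma(\omega_{t:t+H})^\top o(\omega_{0:t-1}).\tag{4}$$

The game is *winnable* if some strategy has $J(\omega)<0$ for every $\omega$.

Each bet depends on the past letters and is settled by the next $H+1$ letters. A winning strategy is a strict arbitrage in the language of finite market models [17]. Since $J$ takes finitely many values, a winning strategy can be scaled so that $J\le-1$.

We now attach a system to each game with $\Sigma=\{0,1\}$. Put $z=(x,u)$, and partition a second moment $M$ into $n\times n$ blocks $M_{ij}$. The second moment of the next state is $\sum_{i,j}z_iz_jM_{ij}$. Conversely, every homogeneous quadratic map $Q$ from $z$ to symmetric matrices has a unique expression $\sum_{i,j} z_iz_j\Delta_{ij}$ with $\Delta_{ij}=\Delta_{ji}=\Delta_{ij}^\top$. It therefore determines a symmetric matrix $\Delta$.

**Definition 4 (SMP system of a game).** Split the state as

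$$x=\big(x^\star,\ x^{\mathrm a},\ x^{\mathrm b0},\ x^{\mathrm b1},\ (x^w)_{1\le|w|\le H}\big),$$

where $x^\star$ is a scalar and all other blocks lie in $\mathbb R^p$. Thus $n=1+p(2^{H+1}+1)$. Put

$$\psi^{\emptyset}(z):=u\,x^{\mathrm a},\qquad \psi^w(z):=x^\star x^w\quad(1\le|w|\le H).$$

Let $Q^{(\sigma)}(z)$ be the symmetric matrix in which

- every diagonal entry is $\frac1n\sum_{|w|=H}\gamma(w\sigma)^\top\psi^w(z)$;
- the block $(\mathrm a,\mathrm b\sigma)$ is $\|x\|^2I_p$;
- the block $(w\sigma,\star)$ is $\psi^w(z)$ for each $|w|<H$;
- all entries not fixed by these rules and symmetry are zero.

The system of the game is (1)–(3), with $\Delta^{(\sigma)}$ determined by $Q^{(\sigma)}$.

**Theorem 2 (Equivalence of stabilization and winning).** For the system of a binary game, and any $\varepsilon$ allowed by (3), the following are equivalent.

- (a) The game is winnable.
- (b) One deterministic periodic controller with finite memory achieves exponential robust MS stability for every noise model.
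- (c) For some noise model, some informed controller achieves robust MS stability.

*Proof.* See Appendix A.

**Remark 1 (Intuition for Theorem 2).** The controller bets through the correlation $\mathrm E[u_tx_t^{\mathrm a}]$. Off-diagonal entries of the state's second moment store the bet until its loss is added to the MS norm. The gain is linear in the bet, whereas the noise caused by the input is quadratic. Sufficiently small winning bets therefore stabilize the system. The controller does not observe $\theta_t$, but unbiased estimates of its past values suffice, however large their variance.

### 4.3 Games that simulate counter machines

**Theorem 3 (Universality of betting games).** For every effectively open $\mathcal O\subseteq[0,1]$, there is a binary table $\gamma_\alpha$, affine in $\alpha$ with rational coefficients, with the following properties.

1. For every compact interval $\mathcal J\subseteq\mathcal O$, one strategy has loss at most $-1$ against every $\omega$, even if each term of (4) uses its own value of $\alpha\in\mathcal J$.
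2. For $\alpha\in[0,1]\setminus\mathcal O$, the game is not winnable.

*Proof.* See Appendix B.

**Remark 2 (Intuition for Theorem 3 and earlier ideas).** Winning strategies form a convex set, so the bettor cannot be made to choose between discrete alternatives directly. We encode a counter value $i$ by $(1,i,i^2)$, which cannot be split into the encodings of other integers. The bettor earns an income but takes on a rapidly growing debt. Only an accepting computation can repay it.

Encoding counters by extreme points of a convex set is an idea used by Chodil and Kučera [14] for a probabilistic logic. An opponent who restarts and audits a computation is familiar from undecidability proofs for games [15]. The audit generates polynomial values by a linear recursion, as in [16]. Here the penalties are finite, so the bettor may violate any rule at a price. The debt is chosen to outgrow all the errors that he can afford.

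### 4.4 Linear feedback

Consider the following inequalities in $\kappa_0,\kappa_1\in\mathbb R^p$ and $h:\{0,1\}^{H+1}\to\mathbb R$:

$$\gamma(\sigma_{1:H+1})^\top\kappa_{\sigma_0}<h(\sigma_{0:H})-h(\sigma_{1:H+1})\qquad\text{for all }\sigma_{0:H+1}\in\{0,1\}^{H+2}.\tag{5}$$

**Theorem 4 (Linear design is a linear program).** There is $\varepsilon_0>0$, depending only on $p$, $H$ and a bound on $\gamma$, such that the following are equivalent for the system of the game with $0<\varepsilon\le\varepsilon_0$.

- (a) The inequalities (5) are feasible.
- (b) A constant gain achieves exponential robust MS stability.
- (c) Some deterministic sequence of gains $K_t$ achieves robust MS stability.

For a zero-mean noise model, (c) may also be replaced by the existence of a robustly MS stabilizing controller $u_t=-\sum_{s\le t}K_{t,s}x_s$.

*Proof.* See Appendix C.

### 4.5 Answers to Problems A and B

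*Proof of Theorem 1.* Take $\gamma_\alpha$ from Theorem 3 and apply Definition 4. The matrices $\Delta^{(\sigma)}$ are affine in the table, hence in $\alpha$. The tables are bounded for $\alpha\in[0,1]$, so one $\varepsilon_0$ serves for all $\alpha$. Theorems 2 and 3 give statements 1 and 2, and Theorem 4 gives statement 3. ∎

**Corollary 1 (Answer to Problem A).** There is a dimension $n$ such that, for every $\delta>0$, Problem A is undecidable for single-input systems with two rational vertices satisfying $\|M^{(\sigma)}-\frac1nI\|\le\delta$. This holds for either notion of stability and for causal or informed controllers. It holds whether the controller must work for all noise models or only for the zero-mean Gaussian one.

*Proof.* Let $\mathbb H$ be a recursively enumerable, undecidable set of positive integers. Put

$$\mathcal O:=[0,1]\cap\bigcup_{j\in\mathbb H}\Big(\frac2{2j+1},\frac2{2j-1}\Big).$$

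Fix a sufficiently small rational $\varepsilon$ in Theorem 1. The system with $\alpha=1/j$ is stabilizable, in any of the stated senses, exactly when $j\in\mathbb H$. ∎

**Remark 3 (Consequence for matrix inequalities).** Feasibility of finitely many rational polynomial matrix inequalities, with or without rank constraints, is decidable [20]. Hence no algorithm can produce such a system, of any size, that is necessary and sufficient for stabilizability. Moreover, the complement of $\mathbb H$ is not enumerable. No sound family of finite, checkable certificates can therefore cover all unstabilizable systems.

**Corollary 2 (Answer to Problem B).** Let $\Omega\in(0,1)$ be the limit of a computable increasing sequence of rationals. There is a single-input SMP system with rational data and two unknown sequences, $\theta_t\in[0,1]$ and $\alpha_t\in[0,\bar\alpha]$ with $\bar\alpha\le1$, that is stabilizable exactly when $\bar\alpha<\Omega$. In particular, the margin of one fixed system can be noncomputable.

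*Proof.* Use $\mathcal O=[0,\Omega)$, and let $\alpha=\alpha_t$ vary in the vertices. If $\bar\alpha\ge\Omega$, the constant sequence $\alpha_t=\bar\alpha$ excludes stabilization. If $\bar\alpha<\Omega$, use Theorem 3 with $\mathcal J=[0,\bar\alpha]$ and the last paragraph of Appendix A. Noncomputable numbers $\Omega$ of the stated kind exist [19]. ∎

## 5 Demonstration with an example

A small game already separates nonlinear from linear feedback. Write $\xi_t:=2\omega_t-1\in\{-1,1\}$, and take $H=1$, $p=2$ and

$$\gamma(\omega_t\omega_{t+1})=\big(\xi_{t+1}-2\xi_t,\ \ \xi_t\xi_{t+1}-\tfrac14\big)^\top.$$

The associated system has $11$ states.

Bet $(0,1)^\top$ at time $0$ and $(2^{-t}\xi_0,0)^\top$ at times $t=1,2,3$. The loss telescopes:

$$J=\xi_0\xi_1-\tfrac14+\xi_0\big(\tfrac18\xi_4-\xi_1\big)\le-\tfrac18.$$

By Theorem 2, the system is exponentially stabilizable for every $\varepsilon$ allowed by (3).

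Now consider the probability distribution

$$\pi(\xi_0,\xi_1,\xi_2)=\tfrac18\big(1+\tfrac14\xi_0\xi_1+\tfrac14\xi_1\xi_2+\tfrac12\xi_0\xi_2\big).$$

The pairs $(\xi_0,\xi_1)$ and $(\xi_1,\xi_2)$ have the same distribution. Both $\gamma(\omega_1\omega_2)$ and $\xi_0\gamma(\omega_1\omega_2)$ have mean zero. Averaging (5) against $\pi$ would give $0<0$. By Theorem 4, for small $\varepsilon$ no linear controller stabilizes the zero-mean Gaussian system, even with memory and time-varying coefficients.

## 6 Conclusion

For time-varying SMP systems, the classical uncertainty threshold has no decidable counterpart. This is already so for one scalar uncertain parameter that changes an isotropic Gaussian covariance arbitrarily little. In the systems constructed here, the open loop is elementary and linear design is a linear program. The obstruction is the use that a nonlinear controller can make of past observations.

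The results do not settle the corresponding question for time-invariant parameters or for small state dimensions.

## Appendix A. Proof of Theorem 2

**Moment identities.** Put $s_t:=\mathrm E\|x_t\|^2$, $\hat o_t:=\mathrm E[u_tx_t^{\mathrm a}]$ and $\psi_t^w:=\psi^w(z_t)$. Since $x_{t+1}=(z_t^\top\otimes I)v_t$, (3) gives

$$\frac{\|z_t\|^2}{2n}I\preceq\mathrm E_t[x_{t+1}x_{t+1}^\top]\preceq\frac{3\|z_t\|^2}{2n}I.\tag{6}$$

In particular, if $s_T$ is finite, all earlier states and inputs have finite second moments. Also,

$$s_t\le2s_{t+1},\qquad\|\hat o_t\|\le\tfrac12(s_t+\mathrm Eu_t^2)\le s_{t+1}.\tag{7}$$

Let $\pi_t(0):=1-\theta_t$ and $\pi_t(1):=\theta_t$. Definition 4 gives

$$\mathrm E_t\|x_{t+1}\|^2=\|x_t\|^2+u_t^2+\varepsilon\sum_\sigma\pi_t(\sigma)\sum_{|w|=H}\gamma(w\sigma)^\top\psi_t^w,$$

$$\mathrm E_t\psi_{t+1}^{w\sigma}=\varepsilon\pi_t(\sigma)\psi_t^w\quad(|w|<H),\tag{8}$$

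$$\mathrm E_t\big[x_{t+1}^{\mathrm a}(x_{t+1}^{\mathrm b\sigma})^\top\big]=\varepsilon\pi_t(\sigma)\|x_t\|^2I_p.\tag{9}$$

Let $\mathbf E$ denote expectation over auxiliary independent letters $\omega_t$ with distributions $\pi_t$. Iterating (8) gives

$$s_{t+1}=s_t+\mathrm Eu_t^2+\varepsilon^{H+1}\,\mathbf E[\gamma(\omega_{t-H:t})]^\top\hat o_{t-H}\qquad(t\ge H).\tag{10}$$

If $x_0^\star=0$, then $\psi_0^w=0$ for all $w\ne\emptyset$. In that case (10) holds for all $t\ge0$, with $\hat o_t:=0$ for $t<0$.

**(b) implies (c).** This is immediate.

**(c) implies (a).** Fix a unit vector $x_0$ with $x_0^\star=0$, and let $\theta=\omega$ be binary. Both $s_t$ and $\hat o_t$ depend only on $\omega_{0:t-1}$. Sum (10) over $t<T$, and use (7) to bound the last $H$ bets by $2^Hs_T$. This gives

$$\varepsilon^{H+1}\sum_{t<T}\gamma(\omega_{t:t+H})^\top\hat o_t\le Cs_T-1,$$

where $C$ does not depend on $T$ or $\omega$.

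Let $T(\omega)$ be the first time at which $Cs_T<1$. It is finite by stability, and whether it has occurred is determined by the past letters. By König's lemma, it is bounded. Betting $\hat o_t$ before $T(\omega)$ and zero from then on is a winning strategy.

**(a) implies (b).** Take a strategy with $J\le-1$. Delaying it by one step, we may assume $o(\emptyset)=0$. Choose $\tau>H$ such that $o(w)=0$ whenever $|w|\ge\tau-H$.

At each multiple $t_0$ of $\tau$, set $u_{t_0}=0$ and $W_{t_0}(\emptyset)=1$. For $t=t_0+j$ with $0\le j\le\tau-2$, set

$$u_{t+1}=\frac{\varsigma}{\varepsilon}\sum_{|w|=j}\sum_\sigma W_t(w)\,o(w\sigma)^\top x_{t+1}^{\mathrm b\sigma},\qquad W_{t+1}(w\sigma)=W_t(w)\frac{[x_{t+1}^{\mathrm a}]_1[x_{t+1}^{\mathrm b\sigma}]_1}{\varepsilon\|x_{t+1}\|^2}.$$

Here $\varsigma>0$ is a small constant, and the last quotient is zero if $x_{t+1}=0$. Since $|W_t(w)|\le(2\varepsilon)^{-|w|}$, we have $|u_t|\le C\varsigma\|x_t\|$ with $C$ independent of $\varsigma$. If $C\varsigma\le1$, then (6) gives $s_{t+1}\le3s_t$.

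By (9) and induction,

$$\mathrm E\big[W_t(w)\|x_t\|^2\big]=s_{t_0}\,\mathbf E\big[\mathbf 1\{\omega_{t_0:t-1}=w\}\big].$$

A second use of (9) gives $\hat o_t=\varsigma s_{t_0}\mathbf E[o(\omega_{t_0:t-1})]$ for $t_0\le t<t_0+\tau$.

The input vanishes during the last $H$ steps of each period. Every bet is therefore settled in its own period. For $t_0\ge\tau$, sum (10) over one period. The words $\omega_{t_0:t-1}$ and $\omega_{t:t+H}$ are independent, so

$$s_{t_0+\tau}\le\Big(1+\varsigma\varepsilon^{H+1}\mathbf E\big[J(\omega_{t_0}\omega_{t_0+1}\cdots)\big]+3^\tau C^2\varsigma^2\Big)s_{t_0}\le\big(1-\varsigma\varepsilon^{H+1}+3^\tau C^2\varsigma^2\big)s_{t_0}.$$

The last factor is below one for small $\varsigma$. Together with $s_{t+1}\le3s_t$, this proves (b).

Identities (8) and (9) do not involve $\gamma$. The same argument therefore applies when the table varies with time, provided that (3) holds and the strategy has loss at most $-1$ for every allowed sequence of tables. ∎

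## Appendix B. Proof of Theorem 3

We first build a game with $H=1$ over a large alphabet. Step 5 makes it binary.

### Step 1. The machine

Let $\mathcal E$ be the set of triples $(i_1,i_2,i_3)$ of nonnegative integers such that $i_3\ge1$ and

$$[0,1]\cap\big[(i_1-1)/i_3,\ (i_2+1)/i_3\big]\subseteq\mathcal O.$$

By compactness, $\mathcal E$ is recursively enumerable. Counter machines compute all partial recursive functions [18]. Hence there is a deterministic counter machine that starts with zero counters, runs forever, and enumerates $\mathcal E$. That is, the values of its first three counters at visits to a distinguished *display state* are exactly the members of $\mathcal E$.

Let the machine have $r$ counters. A transition $e$ has a source, a target, an increment $d_e\in\{-1,0,1\}^r$, and a list of affine guards $\lambda(i)\le0$. An increment instruction is one transition without guards. A test-and-decrement instruction is two transitions, with guards $i_c\le0$ and $1-i_c\le0$.

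Write the run as $(q_t,i(t))$ for $t\ge1$, and let $e_t$ be the transition taken at time $t$. Then $0\le i_c(t)\le t-1$.

Add an *exit transition* $e_\star$ whose source is the display state and which has no target. Its guards are

$$i_1-\alpha i_3\le0,\qquad\alpha i_3-i_2\le0.$$

The linear part of every guard has $\ell_1$-norm at most $2$. The definition of $\mathcal E$ gives two facts.

- **(M1)** If $\mathcal J\subseteq\mathcal O$ is a compact interval, there is a time $T_\star$ at which the machine is in the display state and the exit guards hold for all $\alpha\in\mathcal J$.
- **(M2)** If $\alpha\in[0,1]\setminus\mathcal O$, then for every $t$, each transition $e\ne e_t$ with source $q_t$ has a guard with $\lambda(i(t))\ge1$.

Let $k$ be the number of transitions, including $e_\star$. Put $C_0:=2500k^3$ and $L:=2C_0$.

### Step 2. The game

A *moment vector* is any $\mu=(m,a,b)\in\mathbb R\times\mathbb R^r\times\mathbb R^r$. With $\circ$ denoting the entrywise product, put

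$$\phi(i):=(1,i,i\circ i),\qquad S_d\mu:=(m,\ a+md,\ b+2d\circ a+m\,d\circ d).$$

Then $S_d\phi(i)=\phi(i+d)$, $S_dS_{d'}=S_{d+d'}$ and $\|S_d\|_\infty\le(1+\|d\|_\infty)^2$. For a guard $\lambda(i)=\lambda_0+\lambda_1^\top i$, put $\lambda[\mu]:=\lambda_0m+\lambda_1^\top a$. With $\mathbf 1$ the all-ones vector, define

$$G_{c,0}(\mu):=b_c+a_c,\qquad G_{c,l}(\mu):=G_{c,0}(S_{-l\mathbf 1}\mu).$$

For integer $i$ and $l$, we have $G_{c,l}(\phi(i))=(i_c-l)(i_c-l+1)\ge0$.

A *position* and a *bet* have the forms

$$y=\big(\eta,\zeta,\rho,(\nu^q)_q\big),\qquad o=\big(\eta',\zeta',\rho',(\mu^e)_e,\eta^{\mathrm{new}},m^{\mathrm{new}}\big).$$

Here $\rho$, $\rho'$, $\nu^q$ and $\mu^e=(m^e,a^e,b^e)$ are moment vectors, and the other entries are scalars. The entries $\eta$, $\zeta$ and $\rho$ are the income, the debt and the audit register.

The following *rules* form a finite list of homogeneous linear inequalities $f(y,o)\le0$. Each scalar equality counts as two inequalities.

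- **(R1)** $\eta'\le\eta$, $\ \rho'=\rho$, and $\zeta'\ge\zeta-m^{e_\star}$.
- **(R2)** $\sum_{e\text{ with source }q}\mu^e=\nu^q$ for each state $q$.
- **(R3)** $m^e\ge0$ for each $e$, and $\lambda[\mu^e]\le0$ for each guard $\lambda$ of $e$.
- **(R4)** $G_{c,0}(\rho)\ge0$ for each $c$.

Bets are not required to obey the rules. Each letter $\sigma$ specifies a next position $R_\sigma o$ and a loss $g_\sigma(y,o)$.

- **step** has loss $-\eta'$ and next position
$$\Big(\eta',\ L\zeta',\ \tfrac12S_{-\mathbf 1}\rho',\ \Big(\sum_{e\text{ with target }q}S_{d_e}\mu^e\Big)_q\Big).$$
- **load**$_e$, one letter for each transition, acts like **step**, except that the next audit register is $\mu^e$.
- **check**$_f$, one letter for each rule, acts like **step**, except that its loss is $-\eta'+2f(y,o)$.
- **restart** has loss $-\eta^{\mathrm{new}}$. The next position has $\eta=\eta^{\mathrm{new}}$, $\zeta=L\eta^{\mathrm{new}}$ and $\nu^{q_1}=m^{\mathrm{new}}\phi(0)$. Its other entries are zero.

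Play starts from $y_0=0$, with $y_{t+1}=R_{\omega_t}o_t$. The total loss $\sum_tg_{\omega_t}(y_t,o_t)$ has the form (4), with

$$\gamma_\alpha(\sigma\sigma')^\top o:=g_\sigma(0,o)+g_{\sigma'}(R_\sigma o,0).$$

The parameter $\alpha$ appears only in the first summand, affinely, through the exit guards.

### Step 3. Winning on a compact interval in $\mathcal O$

Take $T_\star$ from (M1), and put $m:=L^{T_\star}$. Call a position *honest* if it satisfies the following three conditions.

- The income is $\eta=1$.
- Either it is in a phase $j\in\{1,\dots,T_\star\}$, where $\zeta=L^j$, $\nu^{q_j}=m\phi(i(j))$ and the other $\nu^q$ vanish, or it is *finished*, where $\zeta$ and all $\nu^q$ vanish.
- Either $\rho=0$, or $\rho=2^{-l}m\phi(i(j')-l\mathbf 1)$ for some $j'\le T_\star$ and integer $l\ge0$.

The honest positions form a bounded set.

The *honest bet* has $\eta'=\eta^{\mathrm{new}}=1$, $m^{\mathrm{new}}=m$ and $\rho'=\rho$. In a phase $j<T_\star$, it has $\mu^{e_j}=m\phi(i(j))$ and $\zeta'=L^j$. In phase $T_\star$, it has $\mu^{e_\star}=m\phi(i(T_\star))$. All unspecified entries are zero.

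This bet obeys every rule for every $\alpha\in\mathcal J$. Each letter then has loss at most $-1$ and leads to an honest position.

At time $0$, place the honest bet of the finished position with $\rho=0$. Bet honestly at times $1,\dots,T-1$, and bet zero afterwards. The losses at times $0$ and $T$ are bounded independently of $T$, and later losses vanish. For large $T$, the total loss is at most $-1$.

### Step 4. No winning strategy when $\alpha\notin\mathcal O$

Suppose that a strategy wins.

**A starting history.** Let $V(w)$ be the largest total loss that can still be incurred after the history $w$. Then $V(\emptyset)<0$, and $V(w)=0$ for all sufficiently long $w$. Choose a longest $w_0$ with $V(w_0)<0$. For any nonempty finite continuation $w$, the loss incurred during $w$ is at most

$$V(w_0)-V(w_0w)<0.\tag{11}$$

Reset the clock to $0$ at the end of $w_0$.

**The rules hold approximately.** Call a continuation *plain* if it consists of **restart** followed by **step** and **load** letters. Its first $t$ letters have total loss $-P_t$, where $P_t:=\eta_1+\dots+\eta_t$. By (11), $P_t>0$ for $t\ge1$. Scale the strategy so that $\eta_1=1$.

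Append **check**$_f$ after $t\ge1$ plain letters. By (11),

$$2f(y_t,o_t)<P_t+\eta_t'=P_{t+1}.$$

For $f=\eta'-\eta$, this gives $\eta_{t+1}<P_t+2\eta_t\le3P_t$. Hence $P_{t+1}\le4^t$. On every plain continuation, every rule therefore satisfies

$$f(y_t,o_t)\le4^t\qquad(t\ge1).\tag{12}$$

From now on, $\mu_t^e$, $\nu_t^q$ and $\zeta_t$ refer to the continuation **restart**, **step**, **step**, and so on. Let $m$ be the value of $m^{\mathrm{new}}$ used by the restart.

**The audits.** Deviate at time $t$ with **load**$_e$, followed by $l$ **step** letters. The bet at time $t$ is unchanged, so $\rho_{t+1}=\mu_t^e$. Since $\|\frac12S_{-\mathbf 1}\|_\infty\le2$, induction with (R1) and (12) gives

$$\big\|\rho_{t+1+l}-2^{-l}S_{-l\mathbf 1}\mu_t^e\big\|_\infty\le4^{t+1+l}.$$

Applying (12) to (R4) gives $2^{-l}G_{c,l}(\mu_t^e)\ge-3\cdot4^{t+1+l}$. Thus

$$G_{c,l}(\mu_t^e)\ge-12\cdot32^t\qquad(0\le l\le t).\tag{13}$$

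**The bets follow the machine.** Measure the errors in coordinates centered at the true counter values:

$$\bar\mu_t^e:=S_{-i(t)}\mu_t^e-\mathbf 1\{e=e_t\}\,m\phi(0),\qquad\bar\nu_t^q:=S_{-i(t)}\nu_t^q-\mathbf 1\{q=q_t\}\,m\phi(0).$$

Put $\delta_t:=\max_q\|\bar\nu_t^q\|_\infty+12\cdot32^t$, so that $\delta_1=384$. Fix $t$, and write $\bar\mu_t^e=(\bar m^e,\bar a^e,\bar b^e)$. By (R2), (12) and $\|S_{-i(t)}\|_\infty\le t^2$,

$$\Big\|\sum_{e\text{ with source }q}\bar\mu_t^e\Big\|_\infty\le\delta_t\qquad\text{for every }q.\tag{14}$$

The choices $l=i_c(t)$ and $l=i_c(t)+1$ in (13) give $\bar b_c^e\pm\bar a_c^e\ge-\delta_t$. In particular, $\bar b_c^e\ge-\delta_t$. With (14), we obtain

$$|\bar b_c^e|\le k\delta_t,\qquad|\bar a_c^e|\le2k\delta_t.$$

For $e\ne e_t$, (R3) and (12) give $\bar m^e=m^e\ge-\delta_t$. We bound the masses in three cases.

- If the source of $e$ is not $q_t$, then (14) gives $m^e\le k\delta_t$.
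- If the source is $q_t$ and $e\ne e_t$, take the guard from (M2). Then $\lambda(i(t))m^e+\lambda_1^\top\bar a^e=\lambda[\mu_t^e]\le\delta_t$, so $m^e\le5k\delta_t$.
- If $e=e_t$, then (14) and the previous case give $|\bar m^e|\le5k^2\delta_t$.

Hence

$$\|\bar\mu_t^e\|_\infty\le5k^2\delta_t\qquad\text{for every }e.\tag{15}$$

The definition of **step** gives

$$\bar\nu_{t+1}^q=\sum_{e\text{ with target }q}S_{d_e-d_{e_t}}\bar\mu_t^e.$$

Each shift here has norm at most $9$. Therefore $\delta_{t+1}\le(45k^3+32)\delta_t\le77k^3\delta_t$. Since $e_\star\ne e_t$, (15) yields

$$m_t^{e_\star}+4^t\le6k^2\cdot384\,(77k^3)^{t-1}\le C_0^{\,t}.$$

**The debt is never repaid.** By (R1) and (12), $\zeta_{t+1}\ge L(\zeta_t-C_0^{\,t})$. Since $\zeta_1=L=2C_0$, induction gives $\zeta_t\ge2C_0^{\,t}$ for all $t$. But the bets vanish eventually, so $\zeta_t=0$ for large $t$. This is a contradiction.

### Step 5. A binary alphabet

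Number the letters $0,\dots,N-1$. Encode the letter $j$ as $\mathrm{code}(j):=10^j$, and encode words by concatenation. Define a table $\gamma'$ on binary windows of length $2N+1$, with one additional component:

- $\gamma'=(\gamma_\alpha(jj'),0)$ if the window begins with $10^j10^{j'}1$, where $j,j'<N$;
- $\gamma'=(0,-1)$ if the window begins with $0^N$;
- $\gamma'=0$ otherwise.

This table is again affine in $\alpha$. Encoded sequences never contain $0^N$. Hence, if $o'$ wins the binary game, the original components of $o'(\mathrm{code}(w))$ win the original game. With Step 4, this proves statement 2.

For statement 1, let $o$ be the strategy of Step 3, which vanishes on words of length at least $T$. At a history $0^j\mathrm{code}(w)$ with $j<N$, bet $o(w)$ in the original components. This representation of a history is unique when it exists. At all other histories, bet zero in these components. In the additional component, bet $R$ at all times up to $(T+2)N$, and zero later.

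Suppose that no block $0^N$ starts by time $(T+2)N$. Then the sequence begins with $0^j\mathrm{code}(w)1$ for some $j<N$ and $|w|=T+1$. Its loss is a loss of $o$, and so is at most $-1$. Otherwise, the additional component contributes at most $-R$, and the original components contribute a bounded amount. A large $R$ makes the loss at most $-1$ in this case too. Both bounds allow each term its own $\alpha\in\mathcal J$. ∎

## Appendix C. Proof of Theorem 4

Let $u_t=-K_tx_t$, let $\theta=\omega$ be binary, and let $\|x_0\|=1$. Assume that $\varepsilon\le1$ and that (3) holds. Constants $C$ depend only on $p$, $H$ and the bound on $\gamma$.

**An expansion of the growth factor.** Put $k_t:=\min\{1,\|K_t\|\}$. By (10), for $t\ge H$,

$$\frac{s_{t+1}}{s_t}=1+\chi_t+\ell_t,\qquad\chi_t:=\frac{\mathrm Eu_t^2}{s_t},\qquad\ell_t:=\varepsilon^{H+1}\frac{\gamma(\omega_{t-H:t})^\top\hat o_{t-H}}{s_t}.$$

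By (6), $\|K_t\|^2/(3n)\le\chi_t\le\|K_t\|^2$. By (7) and $\|\hat o_t\|\le\|K_t\|s_t$, we have $\|\hat o_t\|\le2k_ts_{t+1}$. Hence $|\ell_t|\le C\varepsilon k_{t-H}$.

Write the blocks of $K_t$ as column vectors. For $t\ge1$, Definition 4 gives

$$\hat o_t=-\frac{s_t}{n}K_t^{\mathrm a}-\varepsilon s_{t-1}K_t^{\mathrm b\omega_{t-1}}.$$

Put $\kappa_{t,\sigma}:=-K_t^{\mathrm a}/n-\varepsilon K_t^{\mathrm b\sigma}$ if $\|K_t\|\le1$, and $\kappa_{t,\sigma}:=0$ otherwise. Define

$$\ell_t^0:=\varepsilon^{H+1}\gamma(\omega_{t-H:t})^\top\kappa_{t-H,\,\omega_{t-H-1}}.$$

For $j\ge H$, the ratio $s_j/s_{j+1}$ lies in $(0,2]$ and differs from $1$ by at most $C(k_j+k_{j-H})$. It follows that, for $t\ge t_1:=2H+1$,

$$|\ell_t-\ell_t^0|\le C\varepsilon\sum_{j=t-t_1}^tk_j^2.\tag{16}$$

When $\|K_{t-H}\|>1$, (16) follows directly from $k_{t-H}=1$ and the bound on $\ell_t$.

**(a) implies (b).** Take $K^{\mathrm b\sigma}=-\varsigma\kappa_\sigma/\varepsilon$, with all other blocks zero and $\varsigma>0$ small. By (16),

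$$\log(s_{t+1}/s_t)\le\ell_t^0+C\|K\|^2.$$

By (5), $\ell_t^0$ is at most a telescoping term minus a positive multiple of $\varsigma$. Since $\|K\|^2$ is of order $\varsigma^2$, a small $\varsigma$ gives exponential decay, uniformly over binary sequences. Under linear feedback, $s_t$ is affine in each $\theta_j$ separately. The same bound therefore holds for all sequences in $[0,1]$.

**(b) implies (c).** This is immediate.

**(c) implies (a).** Apply $\log(1+\xi)\ge\xi-\xi^2$, valid for $\xi\ge-\frac12$, to $\xi=k_t^2/(3n)+\ell_t$. For small $\varepsilon$, (16) gives

$$\log\frac{s_{t+1}}{s_t}\ge\ell_t^0+\frac{k_t^2}{9n}-C\varepsilon\sum_{j=t-t_1}^tk_j^2.$$

Choose $\varepsilon_0$ with $C\varepsilon_0(t_1+1)\le1/(9n)$. Summing over $t$ gives

$$\log s_T\ge\sum_{t=t_1}^{T-1}\ell_t^0-C.\tag{17}$$

Suppose that (5) is infeasible. By Gordan's theorem of the alternative, a convex combination of its linear forms vanishes identically. This gives a probability $\pi$ on $\{0,1\}^{H+2}$ with two properties:

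- $\sigma_{0:H}$ and $\sigma_{1:H+1}$ have the same distribution;
- $\gamma(\sigma_{1:H+1})^\top\kappa_{\sigma_0}$ has mean zero for all $\kappa_0,\kappa_1$.

By the first property, $\pi$ is a circulation on the graph with edges from $\sigma_{0:H}$ to $\sigma_{1:H+1}$. It is therefore a convex combination of uniform distributions on cycles. Choose a cycle with these weights and a uniformly random phase. The resulting periodic word $\omega$ takes finitely many values, and each of its windows of length $H+2$ has distribution $\pi$.

By the second property, every $\ell_t^0$ has mean zero. By (17), the mean of $\log s_T$ over these finitely many words is bounded below. Thus $s_T$ cannot tend to zero for all of them, and (c) fails.

**Controllers with memory.** Write $u_t=-K_tx_t+u_t'$, where $u_t'$ is linear in $x_0,\dots,x_{t-1}$. For zero-mean noise, $\mathrm E[x_tu_t']=0$, so

$$\mathrm E[z_tz_t^\top]\succeq\begin{bmatrix}I\\-K_t\end{bmatrix}\mathrm E[x_tx_t^\top]\begin{bmatrix}I\\-K_t\end{bmatrix}^\top.$$

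The map from $\mathrm E[z_tz_t^\top]$ to $\mathrm E[x_{t+1}x_{t+1}^\top]$ preserves the semidefinite order. By induction, removing all the terms $u_t'$ does not increase the second moment of any state. The gains $K_t$ therefore satisfy (c). ∎
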